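# Implicit Threshold Levels from Logarithmically Many Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract**

In level set estimation, the threshold is often defined by the unknown function itself, for instance as a percentage of its maximum. Existing guarantees for this setting depend on the information gain or on optimal design values, which can be linear in the size of the domain $D$. We show that, for every Gaussian process prior with bounded variance, the threshold can be learned to any fixed accuracy $\epsilon$ from $O(\log|D|)$ noisy measurements, taken in $O(1/\epsilon^2)$ batches. This holds for the maximum, for quantiles, and for every other functional that is Lipschitz in the supremum norm, even when finding an approximate maximizer takes $|D|^{1-o(1)}$ measurements. As a consequence, the worst-case price of not being told the level is additive and of order $\log|D|$. We prove that this order is optimal, that our dependence on $\epsilon$ is optimal up to a logarithmic factor in the exponent, and that no fixed power of $\log|D|$ suffices without adaptivity.

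## 1 Introduction

Before one can map the region where a function exceeds a threshold, one has to know the threshold. In lake monitoring, for example, a "hotspot" may be any location whose chlorophyll concentration exceeds three quarters of the current maximum. Gotovos *et al.* [2013] introduced such *implicit* levels into Gaussian process (GP) level set estimation. Their LSE$_{\text{imp}}$ algorithm tracks all potential maximizers and narrows their confidence intervals, and in their experiments it needed markedly more samples than its explicit counterpart. We ask how much of this extra cost is unavoidable.

Locating a maximizer can be very expensive. If the values of $f$ on a finite domain $D$ are independent standard Gaussians, it takes $|D|^{1-o(1)}$ measurements. The *value* of the maximum is nevertheless free in this case, because it concentrates. At the other extreme, a random constant function has a maximum that does not concentrate, but a few measurements reveal it. An additive function on a $d$-dimensional grid lies in between, since its maximum depends on order $d\asymp\log|D|$ independent quantities.

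We prove that the additive example is essentially the worst one. Whatever the kernel, after $O(\log|D|)$ suitably chosen measurements the level has a concentrated posterior, even if most of $f$ remains unknown. The proof uses neither convexity nor monotonicity of the maximum, and so applies to a much wider class of levels.

**Related work.** The bound of Gotovos *et al.* [2013] for implicit levels is stated in terms of the maximum information gain $\gamma_T$ [Srinivas *et al.*, 2010]. Bogunovic *et al.* [2016] discuss an implicit variant of truncated variance reduction, and Mason *et al.* [2022] obtain instance-dependent bounds through optimal design. The matching lower bounds of the latter concern algorithms that must be correct for every function, whereas we average over the prior. Zheng *et al.* [2026] study the minimax complexity of identifying near-optimal regions, and Wüthrich *et al.* [2021] quantify the limits of GP optimization on large domains. To our knowledge, no bound polylogarithmic in $|D|$ was known for general kernels, even for the value of the maximum.

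In linear contextual bandits, the optimal value can be cheaper to estimate than an optimal policy [Kong *et al.*, 2020]. Estimating general properties of a GP is the subject of Bayesian algorithm execution [Neiswanger *et al.*, 2021]. Our selection rule is a form of Thompson sampling, close to the one that Cheng *et al.* [2024] use in that setting.

On the structural side, Austin [2016], following Friedgut [1998], shows that $\ell_\infty$-Lipschitz functions of *independent* variables essentially depend on few coordinates. For correlated Gaussians, De *et al.* [2024] and Nadimpalli [2026] approximate the supremum by a shifted maximum over a subset. Their error is a fraction of the expected supremum, and at fixed additive error their size bounds grow faster than any polynomial in that expectation. Our number of measurements is quadratic in the expected supremum norm.

Our analysis borrows several ideas. The potential argument is modeled on Russo and Van Roy [2016]. Dimension reduction through the gradient covariance appears in Constantine *et al.* [2014] and, combined with Hermite expansions, in Diakonikolas *et al.* [2024]. Measuring a function by the Gaussian width of its gradients is due to Eldan [2018]. Our variance bound is a superconcentration inequality in the sense of Chatterjee [2014]. Its proof was suggested by the pendant pair ordering for symmetric submodular functions [Queyranne, 1998] and by the weak monotonicity of quantum entropy [Lin *et al.*, 2023].

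**Contributions.**

- We show that a posterior sampling algorithm learns any Lipschitz level of any GP from $O(\log|D|)$ measurements, at fixed accuracy and noise.
- We deduce that any policy that is told the level can be simulated at this additive cost, and that any monotone question about a level set can be answered at this cost.
- We prove a matching lower bound for levels defined as a percentage of the maximum.
- We show that non-adaptive designs can require an arbitrarily large power of $\log|D|$.

## 2 Background and Problem Statement

Let $D$ be a finite set and let $f\sim\mathcal{GP}(\mu,k)$, with known mean and kernel and $k(x,x)\le1$. Measuring a point $x$ returns $f(x)$ plus independent $\mathcal N(0,\sigma^2)$ noise, where $\sigma>0$. Points are chosen in $J$ batches of size $B$, for a total of $T=JB$ measurements. The case $B=1$ is fully sequential.

**Implicit levels.** A *level functional* is a known map $\Phi:\mathbb R^D\to\mathbb R$ with
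$$|\Phi(f)-\Phi(f')|\le\|f-f'\|_\infty ,$$
and the corresponding implicit level is $h=\Phi(f)$. Examples include $\omega\max_x f(x)$ for $\omega\in(0,1]$, the maximum minus a constant, any quantile of the values of $f$, and the highest level at which the superlevel set connects two given regions of a graph.

Following Gotovos *et al.* [2013], a partition $(\hat H,\hat L)$ of $D$ is *$\epsilon$-accurate* if $f\ge h-\epsilon$ on $\hat H$ and $f\le h+\epsilon$ on $\hat L$.

**Gaussian processes.** After $j$ batches, the posterior is a GP with mean $\mu_j$ and variance $\sigma_j^2$. Its covariance depends only on the measured locations and is dominated by the prior covariance. We write $\mathbb E_j$ and $\operatorname{Var}_j$ for posterior expectation and variance. The only feature of the prior that enters our main bound is its *width*
$$w=\mathbb E\|f-\mu\|_\infty\le\sqrt{2\log(2|D|)} .$$

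## 3 The ILE Algorithm

The Implicit Level Estimation (ILE) algorithm measures the points to which the level of a posterior sample is sensitive.

**Sample selection.** The prior is supported on an affine subspace of $\mathbb R^D$, and the restriction of $\Phi$ to this subspace is differentiable almost everywhere. By the Hahn–Banach theorem, its derivative is represented by a vector $\phi(f)\in\mathbb R^D$ with $\|\phi(f)\|_1\le1$. Fix a measurable choice, such as the one of least Euclidean norm. Let $\pi(\cdot\mid f)$ be the distribution on $D$ that gives $x$ mass $|\phi_x(f)|$ and spreads any remaining mass uniformly. For the maximum, this rule is Thompson sampling. For the median, it picks the point where a posterior sample attains its median.

**Algorithm 1** The ILE algorithm

```
Input:  GP prior, level functional Φ, batch size B, number of batches J
Output: estimate ĥ of the level
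1: for j = 0, ..., J−1 do
2:     for i = 1, ..., B independently do
3:         draw f̃ from the posterior after j batches
4:         draw x_i from π(· | f̃)
5:     measure x_1, ..., x_B and update the posterior
6: ĥ ← posterior mean of Φ(f)
```

Line 6 may instead evaluate $\Phi$ on a single posterior sample, which doubles the mean squared error.

**Theoretical analysis.** For $\epsilon\in(0,1)$, define
$$m=\lceil5/\epsilon^2\rceil,\qquad T(\epsilon)=\left\lceil(1+\sigma^2)(1+w)^2\,m^{16m}\right\rceil .$$

**Theorem 1.** *For any prior, any level functional, and any batch size, if $J\ge m$ and $JB\ge T(\epsilon)$, then ILE satisfies*
$$\mathbb E(\hat h-h)^2\le\epsilon^2 .$$
*In particular, it suffices to take*
$$(1+\sigma^2)\,\log(2|D|)\,\exp\!\big(O(\epsilon^{-2}\log(2/\epsilon))\big)$$
*measurements, where the implied constant is absolute.*

*Furthermore, if $B=1$, then $\mathbb E(\hat h-h)^2\le 2\gamma_T/(T\log(1+\sigma^{-2}))$ for every $T$.*

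By Markov's inequality, $T(\epsilon\sqrt\delta)$ measurements give $|\hat h-h|\le\epsilon$ with probability at least $1-\delta$. On a grid of fixed resolution, the first bound is linear in the dimension for every kernel. The second bound is the better one for a fixed low-dimensional kernel and small $\epsilon$.

The proof, in Appendix A, has two parts. First, a potential argument shows that at a typical batch, the gradient of the level has little mass in directions of second moment above roughly $1/T$. Second, we prove that a function has small variance if its gradients lie in a set of width $w$ and have second moment much smaller than $1/w^2$ in every direction.

The second part is the main difficulty. The width controls the second derivative of a smoothed version of the function, while the variance may sit in higher derivatives. We descend one order at a time, using a splitting lemma for tensors, and pay the factor $w$ only once.

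## 4 Extensions

### 4.1 From Levels to Level Sets

Call a policy *informed* if it is told the level to accuracy $\epsilon$ before it starts. Precisely, it receives $h+\zeta$, where $\zeta$ is independent and uniform on $[-\epsilon,\epsilon]$. It may otherwise be arbitrary, and in particular Bayes-optimal.

**Corollary 1.** *Let $\epsilon,\delta\in(0,1)$. For every informed policy, there is an uninformed policy that first takes $T(\epsilon\delta)$ measurements and can be coupled with it so that, with probability at least $1-\delta$, it then takes exactly the same measurements and returns the same output.*

*Proof.* Run ILE, pass $\hat h+\zeta$ to the informed policy, and run that policy from scratch. Given $f$ and the data of ILE, the laws of $\hat h+\zeta$ and $h+\zeta$ are at total variation distance at most $|\hat h-h|/(2\epsilon)$. By Theorem 1, this has expectation at most $\delta$. Couple the two inputs maximally and use the same randomness afterwards. □

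Thus any guarantee on accuracy, $F_1$-score, or sample count carries over from the informed setting, at an additive cost of $O(\log|D|)$ measurements and $\delta$ in probability.

### 4.2 Monotone Questions about Level Sets

For an explicit level $h_0$, classifying all points takes $\Omega(|D|)$ measurements under an independent prior centered at $h_0$. Often one only needs to know whether the superlevel set is nonempty, covers a tenth of the lake, or joins its two shores. Each such question is a nonempty family $\mathcal P$ of nonempty subsets of $D$ that is closed under taking supersets.

**Corollary 2.** *For any such $\mathcal P$, any $h_0$, and $\epsilon,\delta\in(0,1)$, one can answer whether $\{x:f(x)>h_0\}\in\mathcal P$ using $T(\epsilon\sqrt\delta)$ measurements, so that with probability at least $1-\delta$ the answer is correct for some level within $\epsilon$ of $h_0$.*

*Proof.* The map $\Phi(f)=\max_{S\in\mathcal P}\min_{x\in S}f(x)$ is a level functional, and $\{f>h'\}\in\mathcal P$ exactly when $\Phi(f)>h'$. Run ILE and answer yes if $\hat h>h_0$. □

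## 5 Lower Bounds

The additive cost in Corollary 1 is necessary already for the levels considered by Gotovos *et al.* [2013].

**Theorem 2.** *There are absolute constants $c,\epsilon_0\in(0,1)$ with the following property. For any $\sigma>0$, $\omega\in(0,1)$, and $0<\epsilon\le\epsilon_0\omega$, there are arbitrarily large domains $D$ and priors on them such that, for $h=\omega\max_xf(x)$:*

*(a) an informed policy is $\epsilon$-accurate with probability at least $0.999$ without any measurement;*

*(b) any uninformed policy with a budget of $T$ measurements that is $\epsilon$-accurate, or estimates $h$ to within $\epsilon$, with probability at least $0.999$ has*
$$T\ge\sigma^2\,\log|D|\,\exp(c\,\omega^2/\epsilon^2).$$

For fixed $\sigma$ and $\omega$, Theorems 1 and 2 therefore agree in their dependence on $|D|$. They also agree in their dependence on $\epsilon$, up to a factor $\log(1/\epsilon)$ in the exponent.

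ILE needs a number of batches that does not grow with $|D|$. That number cannot be reduced to one.

**Theorem 3.** *For every integer $r\ge1$, there are $c_r,\epsilon_r>0$ and arbitrarily large domains $D$, each with a prior and a level functional, such that any single batch of at most $c_r(\log|D|)^r$ measurements, even noiseless ones, leaves $\mathbb E(\hat h-h)^2\ge\epsilon_r^2$ for every estimator.*

## 6 Conclusion

Under a known GP prior, the worst-case price of an implicit threshold is an additive $\Theta(\log|D|)$ measurements at fixed accuracy, confidence, and noise. This can be exponentially less than the cost of locating a maximizer. The exponential dependence on $1/\epsilon^2$ is unavoidable in a bound that covers all kernels, and we have not tried to make the constants practical. Whether the factor $\log(1/\epsilon)$ in the exponent can be removed remains open.

## A Proof of Theorem 1

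Throughout, $g$ is a standard Gaussian vector in $\mathbb R^d$, and $\|\cdot\|$ is the Euclidean norm of the entries of a vector, matrix, or tensor. We use four standard facts.

- **(G1)** *Poincaré inequality.* For Lipschitz $F$, $\operatorname{Var}F(g)\le\mathbb E\|\nabla F(g)\|^2$.
- **(G2)** *Convex order.* If $Y,Y'$ are centered Gaussian vectors with $\operatorname{Cov}Y\preceq\operatorname{Cov}Y'$, then $\mathbb E\psi(Y)\le\mathbb E\psi(Y')$ for convex $\psi$.
- **(G3)** *Parseval's identity for Hermite expansions.* If $u$ has polynomial growth and $u_t(z)=\mathbb Eu(z+\sqrt t g)$ with $t>0$, then
$$\sum_{n\ge0}\frac{t^n}{n!}\|\nabla^nu_t(z)\|^2=\mathbb E\,u(z+\sqrt tg)^2 .$$
- **(G4)** *Matrix Khintchine inequality* (see [Tropp, 2018]). For symmetric matrices $H_c$ and an integer $p\ge1$,
$$\mathbb E\operatorname{tr}\Big(\sum_cg_cH_c\Big)^{2p}\le(2p)^p\operatorname{tr}\Big(\sum_cH_c^2\Big)^p .$$

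**Definition 1.** *We call the index positions of a tensor $Z\in(\mathbb R^d)^{\otimes n}$ its slots. For a set $A$ of slots, $\|Z\|_A$ is the operator norm of $Z$, viewed as a matrix whose rows are indexed by the slots in $A$. We abbreviate $\|Z\|_{\{i\}}$ to $\|Z\|_i$. The tensor is $s$-thin if $\|Z\|_i\le s$ for all slots $i$ except at most one. We write $Z[u]$ for the contraction of the last slot with a vector $u$.*

An orthogonal projection that acts only on slots in $A$, or only on slots outside $A$, does not increase $\|Z\|_A$.

**Lemma 1.** *Let $n\ge2$ and $s>0$. Let $Z$ have order $\ell=n+1$, with $\|Z\|_i\le s$ for all $i\le n$. Then $Z=Z_1+\dots+Z_n$, where $\|Z_j\|\le\|Z\|$ and*
$$\|Z_j\|_i\le s,\qquad\|Z_j\|_{\{i,\ell\}}\le ns\qquad\text{for all }i\le n,\ i\ne j .$$

*Proof.* Set $R_0=Z$. For $j=1,\dots,n-1$, take the singular value decomposition of $R_{j-1}$ with rows indexed by $\{j,\ell\}$. Let $Z_j$ be the part with singular values greater than $s$, and let $R_j=R_{j-1}-Z_j$. Finally, set $Z_n=R_{n-1}$.

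Each of $Z_j$ and $R_j$ is obtained from $R_{j-1}$ by an orthogonal projection on the slots $\{j,\ell\}$, and also by an orthogonal projection on the other slots. The first description shows that $\|\cdot\|_i$ does not increase for $i\notin\{j,\ell\}$. The second shows the same for $i=j$. Hence all these tensors have Euclidean norm at most $\|Z\|$ and satisfy $\|\cdot\|_i\le s$ for all $i\le n$.

We claim that
$$\|Z_j\|_{\{i,\ell\}}\le s\qquad\text{for }j<n,\ i\le n,\ i\neq j. \tag{1}$$
Write $Z_j=\sum_\alpha s_\alpha U_\alpha\otimes V_\alpha$, with $s_\alpha>s$ and orthonormal families $(U_\alpha)$ and $(V_\alpha)$. View $U_\alpha$ as a matrix with row slot $j$ and column slot $\ell$. View $V_\alpha$ as a matrix with row slot $i$ and columns indexed by the remaining slots. The bounds $\|Z_j\|_j\le s$ and $\|Z_j\|_i\le s$ say that
$$\sum_\alpha s_\alpha^2U_\alpha U_\alpha^T\preceq s^2I,\qquad\sum_\alpha s_\alpha^2V_\alpha V_\alpha^T\preceq s^2I .$$
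Since $s_\alpha>s$, the first gives $\sum_\alpha U_\alpha U_\alpha^T\preceq I$. So the block row $[U_1\ U_2\ \cdots]$ has operator norm at most one. Contracting slots $\ell$ and $i$ of $Z_j$ with a matrix $Y$ gives $\sum_\alpha s_\alpha U_\alpha YV_\alpha$, and
$$\Big\|\sum_\alpha s_\alpha U_\alpha YV_\alpha\Big\|^2\le\sum_\alpha s_\alpha^2\|YV_\alpha\|^2=\operatorname{tr}\Big(Y^TY\sum_\alpha s_\alpha^2V_\alpha V_\alpha^T\Big)\le s^2\|Y\|^2 .$$
This proves (1).

It remains to treat $Z_n$. For $i<n$, we have $Z_n=R_i-\sum_{i<j<n}Z_j$, and $\|R_i\|_{\{i,\ell\}}\le s$ by construction. Together with (1), this gives $\|Z_n\|_{\{i,\ell\}}\le ns$. □

**Lemma 2.** *Let $Z$ have order $\ell=n+1$. Suppose that $\|Z\|_i\le s$ and $\|Z\|_{\{i,\ell\}}\le s$ for all $i\le n$ except at most one. For any integer $p\ge1$, there is a $\sqrt{8p}\,s$-thin tensor $\tilde X=\tilde X(g)$ of order $n$ with*
$$\mathbb E\|\tilde X\|\le\|Z\|,\qquad\mathbb E\|Z[g]-\tilde X\|\le\sqrt{8pn}\;2^{-p}\|Z\| .$$

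*Proof.* Fix a non-exceptional slot $i$, and view $X=Z[g]=\sum_cg_cA_c$ as a matrix with row slot $i$. The matrices $\sum_cA_cA_c^T$ and $\sum_cA_c^TA_c$ both have trace $\|Z\|^2$. Their operator norms are $\|Z\|_i^2$ and $\|Z\|_{\{i,\ell\}}^2$, respectively. Applying (G4) to $H_c=\begin{pmatrix}0&A_c\\A_c^T&0\end{pmatrix}$ gives
$$\mathbb E\operatorname{tr}(XX^T)^p\le(2p)^ps^{2p-2}\|Z\|^2 .$$
Let $P_i$ act on slot $i$ as the projection onto the eigenvectors of $XX^T$ with eigenvalue at most $8ps^2$. Then
$$\mathbb E\|(I-P_i)X\|^2\le(8ps^2)^{1-p}\,\mathbb E\operatorname{tr}(XX^T)^p\le8p\,4^{-p}\|Z\|^2 .$$
Set $\tilde X=(\prod_iP_i)X$, with the product over the non-exceptional slots. The projections act on different slots, so they commute. Hence $\tilde X$ is $\sqrt{8p}\,s$-thin, $\|\tilde X\|\le\|X\|$, and $\|X-\tilde X\|^2\le\sum_i\|(I-P_i)X\|^2$. The claim follows from $\mathbb E\|X\|^2=\|Z\|^2$ and Jensen's inequality. □

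In the next two lemmas, $F:\mathbb R^d\to\mathbb R$ is Lipschitz and $\nabla F\in K$ almost everywhere, where $K$ is a subset of the unit ball with $\mathbb E\sup_{v\in K}\langle v,g\rangle\le w$. Let $F_t(z)=\mathbb EF(z+\sqrt tg)$. Applying (G3) to a directional derivative of $F$ gives
$$\sum_{n\ge1}\frac{t^{n-1}}{(n-1)!}\|\nabla^nF_t(z)[u]\|^2=\mathbb E\langle\nabla F(z+\sqrt tg),u\rangle^2 . \tag{2}$$
Summing over $u$ in an orthonormal basis gives
$$\sum_{n\ge1}\frac{t^{n-1}}{(n-1)!}\|\nabla^nF_t(z)\|^2\le1 . \tag{3}$$

**Lemma 3.** *For integers $2\le r\le m$, any $s>0$, and any $s$-thin tensor $Z$ of order $r$,*
$$\langle\nabla^rF_1(0),Z\rangle\le m^{6m}ws+m^{-2}\|Z\| .$$

*Proof.* Let $p=4m^2$, $a_2=\sqrt r\,w$, $b_2=0$, and
$$a_{n+1}=\sqrt{8p}\;r^{5/2}a_n,\qquad b_{n+1}=r^{3/2}\big(b_n+r^{r/2}\sqrt{8p}\;2^{-p}\big).$$
We show by induction on $n=2,\dots,r$ that, for all $z$, all $s>0$, and all $s$-thin $Z$ of order $n$,
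$$\langle\nabla^nF_{n/r}(z),Z\rangle\le a_ns+b_n\|Z\| . \tag{4}$$

For $n=2$, the matrix $Z$ has operator norm at most $s$. Gaussian integration by parts with $t=2/r$, followed by (G2), gives
$$\langle\nabla^2F_t(z),Z\rangle=t^{-1/2}\,\mathbb E\langle\nabla F(z+\sqrt tg),Zg\rangle\le\sqrt r\;\mathbb E\sup_{v\in K}\langle v,Zg\rangle\le\sqrt r\,ws .$$

Now let $Z$ have order $n+1\le r$. Derivative tensors are symmetric, so we may permute the slots of $Z$ to place the exceptional one last. Decompose $Z$ by Lemma 1, and put $Y=\nabla^nF_{n/r}(z+g/\sqrt r)$. Integration by parts gives
$$\langle\nabla^{n+1}F_{(n+1)/r}(z),Z\rangle=\sqrt r\sum_{j=1}^n\mathbb E\langle Y,Z_j[g]\rangle .$$
By (3), $\|Y\|^2\le(n-1)!\,(r/n)^{n-1}\le r^{n-1}$. Apply Lemma 2 to $Z_j$, with $ns$ in place of $s$, to obtain $\tilde X_j$. Since (4) holds at every point and for every thin tensor, it applies to $\langle Y,\tilde X_j\rangle$ for each value of $g$. Bounding the remainder by Cauchy–Schwarz,
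$$\mathbb E\langle Y,Z_j[g]\rangle\le a_n\sqrt{8p}\;ns+b_n\|Z\|+r^{(n-1)/2}\sqrt{8pn}\;2^{-p}\|Z\| .$$
Summing over $j$ and using $n\le r$ proves (4) for $n+1$.

Finally, $8pr^5\le32m^7\le m^{12}$, so $a_r\le m^{6m}w$. Also,
$$b_r\le r^{2r}\sqrt{8p}\;2^{-p}\le m^{2m}\cdot6m\cdot2^{-4m^2}\le m^{-2},$$
because $m^{2m+2}\le2^{2m^2}$ and $6m\le2^{2m^2}$. □

**Lemma 4.** *If $\mathbb E[\nabla F(g)\nabla F(g)^T]\preceq\lambda I$ with $\lambda>0$, then for every integer $m\ge2$,*
$$\operatorname{Var}F(g)\le\frac2m+m^{7m}(1+w)\sqrt\lambda .$$

*Proof.* Let $S_r=\nabla^rF_1(0)$. By (G3), $\operatorname{Var}F(g)=\sum_{r\ge1}\|S_r\|^2/r!$. By (3), the terms with $r>m$ sum to at most $1/m$. The term with $r=1$ is at most $\min\{\lambda,1\}\le\sqrt\lambda$.

For $2\le r\le m$, the symmetric tensor $Z=S_r/\sqrt{(r-1)!}$ is $\sqrt\lambda$-thin by (2), and $\|Z\|\le1$ by (3). Lemma 3 gives
$$\|S_r\|^2/r!\le\langle S_r,Z\rangle\le m^{6m}w\sqrt\lambda+m^{-2}.$$
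Summing over $r$ completes the proof. □

We now turn to the algorithm. Given the first $j$ batches, write $f(x)=\mu_j(x)+\langle v_x,g\rangle$, so that $\|v_x\|=\sigma_j(x)\le1$. Each point of the next batch has law $\pi_j(x)=\mathbb E_j\pi(x\mid f)$. Define
$$\nu=1+\sigma^2,\qquad\Gamma_j=\sum_x\pi_j(x)v_xv_x^T,\qquad\Delta_j=\operatorname{tr}\big(B\Gamma_j^2(B\Gamma_j+\nu I)^{-1}\big).$$

**Lemma 5.** *While running ILE, $\sum_{j=0}^{J-1}\mathbb E\Delta_j\le1$.*

*Proof.* Condition on the first $j$ batches, and let $A=\sum_{i=1}^Bv_{x_i}v_{x_i}^T$ for the next batch. This batch lowers the variance of $f(x)$ by $v_x^TA(A+\sigma^2I)^{-1}v_x$.

For a symmetric matrix $W$, put $Q=W-(A+\sigma^2I)^{-1}$. Expanding $Q(A^2+\sigma^2A)Q\succeq0$ gives
$$A(A+\sigma^2I)^{-1}\succeq WA+AW-W(A^2+\sigma^2A)W .$$
The points of the batch are independent, so $\mathbb E_jA=B\Gamma_j$ and $\mathbb E_jA^2\preceq B\Gamma_j+B^2\Gamma_j^2$. Taking $W=(B\Gamma_j+\nu I)^{-1}$ yields
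$$\mathbb E_j\big[A(A+\sigma^2I)^{-1}\big]\succeq B\Gamma_j(B\Gamma_j+\nu I)^{-1}.$$

For the analysis only, draw a single point $x^*$ from $\pi(\cdot\mid f)$, where $f$ is the true function. Given the first $j$ batches, $x^*$ has law $\pi_j$ and is independent of the locations in the next batch. Therefore
$$\mathbb E_j\big[\sigma_j^2(x^*)-\sigma_{j+1}^2(x^*)\big]\ge\Delta_j .$$
After taking expectations, the left-hand sides telescope to at most $\mathbb E\sigma_0^2(x^*)\le1$. □

**Lemma 6.** *For any $j<J$, $\lambda>0$, and integer $m\ge2$,*
$$\operatorname{Var}_jh\le\Big(1+\frac\nu{B\lambda}\Big)\Delta_j+\frac2m+m^{7m}(1+w)\sqrt\lambda .$$
*Also, $\operatorname{Var}_jh\le\operatorname{tr}\Gamma_j$.*

*Proof.* Write $h=F(g)$ in the representation above. The posterior is equivalent to the prior, so $\nabla F=\sum_x\phi_x(f)v_x$ almost everywhere. This gradient lies in $K=\operatorname{conv}\{\pm v_x\}$, and $\mathbb E\sup_{v\in K}\langle v,g\rangle\le w$ by (G2). Cauchy–Schwarz gives
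$$\langle\nabla F,u\rangle^2\le\sum_x\pi(x\mid f)\langle v_x,u\rangle^2 ,$$
so $\mathbb E_j[\nabla F\nabla F^T]\preceq\Gamma_j$. The second claim now follows from (G1).

Let $P$ project onto the eigenvectors of $\Gamma_j$ with eigenvalue at most $\lambda$, and let $\bar F(z)=\mathbb EF(Pz+(I-P)g)$. Applying (G1) conditionally on $Pg$ gives
$$\operatorname{Var}F(g)\le\operatorname{tr}\big((I-P)\Gamma_j\big)+\operatorname{Var}\bar F(g).$$
Each eigenvalue $\eta>\lambda$ of $\Gamma_j$ satisfies $\eta\le(1+\frac{\nu}{B\lambda})\frac{B\eta^2}{B\eta+\nu}$, which bounds the first term.

For the second term, $\nabla\bar F\in PK$, and $PK$ has width at most $w$ by (G2). Jensen's inequality gives $\mathbb E[\nabla\bar F\nabla\bar F^T]\preceq P\Gamma_jP\preceq\lambda I$. Hence Lemma 4 applies to $\bar F$. □

*Proof of Theorem 1.* The quantity $\mathbb E\operatorname{Var}_jh$ is nonincreasing in $j$ and equals $\mathbb E(\hat h-h)^2$ at $j=J$. Average Lemma 6 over $j<J$ with $\sqrt\lambda=m^{-7m-1}/(1+w)$, and use Lemma 5. This gives
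$$\mathbb E(\hat h-h)^2\le\frac1J+\frac{\nu(1+w)^2m^{14m+2}}{JB}+\frac3m\le\frac5m\le\epsilon^2 .$$

If $B=1$, then $\operatorname{tr}\Gamma_j=\mathbb E_j\sigma_j^2(x_{j+1})$, where $x_{j+1}$ is the next measured point. Every sequence of $T$ points satisfies $\sum_{j<T}\sigma_j^2(x_{j+1})\le2\gamma_T/\log(1+\sigma^{-2})$ [Srinivas *et al.*, 2010, Lemmas 5.3 and 5.4]. Averaging the second bound of Lemma 6 proves the last claim. □

## B Proof of Theorem 2

Below, $\mathcal D$ denotes all data of a policy, including its internal randomness, and $C$ denotes absolute constants.

**Lemma 7.** *Let $F$ be Lipschitz, and let $\mathcal D$ come from $T$ adaptively chosen linear measurements of $g$ with Gaussian noise. Then*
$$\operatorname{Var}\big(\mathbb E[F(g)\mid\mathcal D]\big)\le\mathbb E\big\|\mathbb E[\nabla F(g)\mid\mathcal D]\big\|^2 .$$

*Proof.* The posterior of $g$ after $t$ measurements is $\mathcal N(z_t,\Sigma_t)$, with
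$$z_t=z_{t-1}+\xi_tu_t,\qquad\Sigma_t=\Sigma_{t-1}-u_tu_t^T .$$
Here $u_t$ is determined by the past, and $\xi_t$ is a standard Gaussian independent of the past. Let $q_t=\mathbb E_t\nabla F(g)$, which is a martingale. Given the past, $\mathbb E_tF(g)$ is a function of $\xi_t$ with derivative $\langle u_t,q_t\rangle$. By (G1) and Jensen's inequality,
$$\mathbb E(\mathbb E_tF-\mathbb E_{t-1}F)^2\le\mathbb E\langle u_t,q_t\rangle^2\le\mathbb E\langle u_t,q_T\rangle^2 .$$
Sum over $t$ and use $\sum_tu_tu_t^T\preceq I$. □

**Lemma 8.** *Let $\theta_1,\dots,\theta_N$ be independent standard Gaussians, with $N\ge4$. Suppose that a policy takes at most $T\le s^2N^{1/4}$ measurements of single coordinates, with noise variance $s^2$, and outputs an index $\hat\imath$. Then*
$$\Pr\{\hat\imath=\operatorname{argmax}_i\theta_i\}\le CN^{-1/4}\log N .$$

*Proof.* Choose $a$ with $\Pr\{\theta_1>a\}=N^{-1/2}$. The success probability is at most
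$$e^{-\sqrt N}+N^{-1/2}\sum_i\Pr\{\hat\imath=i\mid\theta_i>a\}.$$
Let $\theta'$ be an independent standard Gaussian conditioned to exceed $a$. For fixed $\theta$ and $\theta'$, let $P$ be the law of the data under $\theta$, and let $Q_i$ be their law when $\theta_i$ is replaced by $\theta'$. If $T_i$ counts the measurements of coordinate $i$, then
$$\mathrm{KL}(P\,\|\,Q_i)=\mathbb E_P[T_i]\,(\theta_i-\theta')^2/(2s^2).$$
For any event $E$, we have $(\sqrt{Q_i(E)}-\sqrt{P(E)})^2\le\int(\sqrt{dQ_i}-\sqrt{dP})^2\le\mathrm{KL}(P\|Q_i)$. Hence $Q_i(E)\le2P(E)+2\,\mathrm{KL}(P\|Q_i)$. Take $E=\{\hat\imath=i\}$, sum over $i$, and average over $\theta$ and $\theta'$:
$$\sum_i\Pr\{\hat\imath=i\mid\theta_i>a\}\le2+\frac T{s^2}\,\mathbb E\max_i(\theta_i-\theta')^2\le2+CN^{1/4}\log N .$$
Substituting this into the first display proves the claim. □

Let $(g_{a,i})$ be a $d\times N$ array of independent standard Gaussians. On $D_0=\{1,\dots,N\}^d$, define
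$$f(x)=b+d^{-1/2}\sum_{a=1}^dg_{a,x_a},\qquad M=d^{-1/2}\sum_{a=1}^d\max_ig_{a,i},$$
where the constant $b$ is chosen later. Then $f$ has unit variance and $\max_{D_0}f=b+M$. The variance $v=\operatorname{Var}M$ equals that of the maximum of $N$ independent standard Gaussians. It satisfies $c_0/\log N\le v\le1$ for an absolute $c_0>0$ and all large $N$. The lower bound follows from the Gumbel limit law and Fatou's lemma, and the upper bound from (G1).

**Lemma 9.** *Let $N$ exceed a sufficiently large absolute constant, and let $d$ be sufficiently large given $N$. If $T\le\sigma^2dN^{1/4}$ and $\eta^2<v/8$, then every policy with $T$ measurements and every estimator $\hat M$ satisfy $\Pr\{|\hat M-M|>\eta\}>1/512$.*

*Proof.* Let $I_a$ be the maximizing index in row $a$. The $(a,i)$ entry of $\nabla M$ is $d^{-1/2}\mathbf 1\{I_a=i\}$, so Lemma 7 gives
$$\operatorname{Var}\big(\mathbb E[M\mid\mathcal D]\big)\le\frac1d\sum_a\mathbb E\sum_i\Pr\{I_a=i\mid\mathcal D\}^2 .$$
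The $a$-th summand is the probability that a draw from the posterior of $I_a$ equals $I_a$. Regard the other rows as internal randomness of the policy. Each measurement is then equivalent to observing one entry of row $a$ with noise variance $d\sigma^2$. By Lemma 8, the summand is at most $CN^{-1/4}\log N\le v/2$.

Let $M'$ be a copy of $M$ that is conditionally independent of it given $\mathcal D$. Then
$$\mathbb E(M-M')^2=2\,\mathbb E\operatorname{Var}(M\mid\mathcal D)\ge v .$$
As $d\to\infty$, $\mathbb E(M-\mathbb EM)^4\to3v^2$. So $\mathbb E(M-M')^4\le16\,\mathbb E(M-\mathbb EM)^4\le64v^2$ for large $d$. If the claim failed, we would have $\Pr\{|M-M'|>2\eta\}\le1/256$. Cauchy–Schwarz would then give $v\le4\eta^2+8v/16<v$, a contradiction. □

*Proof of Theorem 2.* Let $\eta=2\epsilon/\omega$ and $N=\lfloor\exp(c_0/(9\eta^2))\rfloor$. If $\epsilon_0$ is small, then $N$ is large and $v\ge9\eta^2$. Take any sufficiently large $d$, and put $\bar h=\omega(b+\mathbb EM)$.

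Form $D$ by adding *reference points* to $D_0$. These have the deterministic values $\bar h+j\epsilon$, for all integers $j$ with $|j|\epsilon\le102$, so measuring them gives no information. Let $E$ be the event
$$|M-\mathbb EM|\le100\qquad\text{and}\qquad\min_{D_0}f>\bar h+102 .$$
Since $b-\bar h\to\infty$ as $b\to\infty$, Chebyshev's inequality lets us choose $b$ with $\Pr(E)\ge0.9998$. On $E$, we have $h=\omega(b+M)$ and $|h-\bar h|\le100$, and $f>h$ on all of $D_0$.

For (a), put $D_0$ into $\hat H$, and classify each reference point by comparing its value with $h+\zeta$. On $E$, this is $\epsilon$-accurate.

For (b), given a partition, let $\hat h$ be the largest reference value in $\hat L$, or $\bar h$ if there is none. Suppose that $E$ holds and the partition is $\epsilon$-accurate. Some reference value lies in $[h-2\epsilon,h-\epsilon)$, and its point must belong to $\hat L$. No value above $h+\epsilon$ can belong to $\hat L$. Hence $|\hat h-h|\le2\epsilon$.

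For either task in (b), the estimator $\hat M=\hat h/\omega-b$ is therefore within $\eta$ of $M$, except with probability at most $0.0012<1/512$. Lemma 9 forces $T>\sigma^2dN^{1/4}$. Since $\log|D|\le2d\log N$ for large $d$, we obtain
$$T\ge\sigma^2\log|D|\;\frac{N^{1/4}}{2\log N}\ge\sigma^2\log|D|\,\exp(c\,\omega^2/\epsilon^2). \qquad\square$$

## C Proof of Theorem 3

Let $g_1,\dots,g_r\in\mathbb R^d$ and $G\in(\mathbb R^d)^{\otimes r}$ have independent standard Gaussian entries. Let $S$ be a $1/2$-net of the unit sphere with $|S|\le5^d$. The domain consists of $r$ copies of $S$ and one copy of $S^r$. On the $i$-th copy of $S$, put $f(u)=\langle u,g_i\rangle$. On $S^r$, put $f(u_1,\dots,u_r)=\langle G,u_1\otimes\dots\otimes u_r\rangle$. All variances equal one, $|D|\to\infty$ as $d\to\infty$, and $\log|D|\le C_rd$ for a constant $C_r$.

By the net property, for all vectors $u_1,\dots,u_r$,
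$$\|g_i\|\le2\|f\|_\infty,\qquad|\langle G,u_1\otimes\dots\otimes u_r\rangle|\le2^r\|f\|_\infty\prod_i\|u_i\| .$$
Thus $f$ determines $(g_1,\dots,g_r,G)$ linearly, and on the support of the prior we may define
$$\Psi(f)=d^{-r/2}\langle G,g_1\otimes\dots\otimes g_r\rangle .$$

By a union bound, there is a constant $A$, depending only on $r$, such that $\|f\|_\infty\le A\sqrt d$ with probability at least $1-e^{-d}$. Changing one of the $r+1$ factors at a time shows that, on this part of the support, $\Psi$ is $L$-Lipschitz in the supremum norm with $L=(r+1)(4A)^r$. Let $\Phi$ be a $1$-Lipschitz extension of $\Psi/L$ from this set to $\mathbb R^D$, which exists by McShane's theorem. We have $|\Phi(f)|\le\|f\|_\infty$, and the fourth moments of $\Phi$ and $\Psi$ grow at most polynomially in $d$. By Cauchy–Schwarz, $\mathbb E(\Phi-\Psi/L)^2\to0$ as $d\to\infty$.

Fix a batch of $T\le d^r/2$ points; a randomized batch is handled by conditioning on it. Its noiseless values are determined by $g_1,\dots,g_r$ and $PG$, where $P$ is a fixed orthogonal projection of rank at most $T$. The tensor $g_1\otimes\dots\otimes g_r$ has identity covariance, so
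$$\mathbb E\operatorname{Var}(\Psi\mid g_1,\dots,g_r,PG)=d^{-r}\,\mathbb E\|(I-P)(g_1\otimes\dots\otimes g_r)\|^2\ge1-\frac T{d^r}\ge\frac12 .$$
Every estimator therefore has root mean squared error at least $1/(\sqrt2L)$ for $\Psi/L$. For large $d$, it has error at least $1/(2L)$ for $\Phi$. Theorem 3 follows with $\epsilon_r=1/(2L)$ and $c_r=C_r^{-r}/2$. □
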